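\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\nrm}[1]{\lVert#1\rVert}
\let\hat\widehat

\title{High-dimensional Gaussian Graphical Models Without Sparsity:\\ Which Edges Can Be Found?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
When the dimension $p$ exceeds the sample size $n$, a Gaussian graphical model is normally estimated under a sparsity condition. We determine what is possible without one. Assume only that the eigenvalues of the covariance matrix lie in a known interval whose endpoints have ratio $\kappa$. We show that the minimax error for the entries of the precision matrix is $n^{-\omega/2}$ up to logarithmic factors, where $\omega\in(0,1)$ is an explicit ratio of elliptic integrals depending on $p/n$ and $\kappa$. This is also the strength at which an edge can be told from a non-edge. Thus, when $p$ is any fixed multiple of $n$, polynomially weak edges can be found in an arbitrary dense graph, but the rate $n^{-1/2}$ is lost as soon as the multiple exceeds one. More generally, we obtain the minimax rate at every level of essential sparsity, with one estimator. The same rates hold for a single coefficient and for the noise variance in linear regression with unknown design covariance.
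\end{abstract}

\section{Introduction}

Much of the work on high-dimensional covariance estimation aims at the conditional independence graph, that is, at the non-zero entries of the precision matrix $\Theta_0=\Sigma_0^{-1}$. There are two standard settings. If $p$ is a fraction of $n$, one inverts the sample covariance matrix and estimates each entry at rate $n^{-1/2}$, whatever the graph. If $p>n$, one assumes that the graph is sparse and uses nodewise regressions \citep{MB06} or the penalized likelihood estimator known as the GLasso \citep{YL07,FHT08}.

\citet{ZRXB11} put forward a goal between these two: to find the \emph{important} edges of a graph which may also have many weak ones. Their method, Gelato, thresholds nodewise Lasso regressions and refits by maximum likelihood. Its error is governed by the \emph{essential sparsity}, which charges a weak edge only for its squared weight. Their theory still bounds the degrees of the true graph and the total essential sparsity. It controls the total squared weight of the missed edges, rather than each edge. This leaves a basic question: how strong must an edge be in order to be found, when the weak edges are arbitrarily many and carry substantial total weight?

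In this paper we answer the question up to logarithmic factors. Our contributions are the following.
(i) Under the eigenvalue condition alone, we estimate all entries of $\Theta_0$ at rate $n^{-\omega/2}$, for an explicit $\omega$.
(ii) We prove a matching lower bound, already for testing whether one given edge is present. In particular, root-$n$ inference without sparsity is impossible for every ratio $p/n>1$.
(iii) We give matching bounds at each level of essential sparsity, and our estimator does not need to know the level.
(iv) We deduce the minimax rate for a coefficient and for the noise variance of a dense regression.

The closest earlier work is by \citet{KV18}. They discovered that the noise variance of a dense regression, which is the reciprocal of a diagonal entry of $\Theta_0$, can be estimated with $n=o(p)$ by polynomial approximation. When $p/n$ is a constant larger than one, their error bound decays more slowly than any power of $n$, and their lower bound does not give a rate. Our estimator follows the idea of inverting the Mar\v cenko--Pastur equation by a linear program, due to \citet{EK08}, and the use of sample resolvents to estimate population bilinear forms, as in \citet{Me08}. Complex interpolation was used to solve linear programs of this kind by \citet{PSW17}, for population recovery. The role of harmonic measure in noisy analytic continuation is classical \citep[see][]{Tr20}. Our main new tool is a prior on precision matrices which reduces the lower bound to a comparison of two Gaussian laws with commuting covariances.

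\medskip
\noindent{\bf Notation.}
We write $\nrm{\cdot}_2$ for the Euclidean and the operator norm, $\nrm{\cdot}_F$ for the Frobenius norm, and $e_i$ for the coordinate vectors. Transposition never includes complex conjugation. Positive constants $c,C$ may change from line to line. They depend only on the parameters $\kappa$ and $\gamma_0$ introduced below. All statements are for $n\ge n_0(\kappa,\gamma_0)$, and $o(1)$ terms are uniform in everything else.

\section{The model and the method}

We observe $X^{(1)},\dots,X^{(n)}$ i.i.d.\ from $\mathcal N_p(0,\Sigma_0)$, with $\Theta_0=\Sigma_0^{-1}=(\theta_{0,ij})$. The eigenvalues of $\Sigma_0$ lie in a known interval. After a common rescaling of the variables, we take it to be $[a,1]$ with $a=1/\kappa<1$. The individual variances are unknown. The edge set is $E_0=\{(i,j):i\ne j,\ \theta_{0,ij}\ne0\}$. The nodewise regressions are
\begin{equation}\label{eq:regr}
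X_i=\sum_{j\ne i}\beta^i_jX_j+V_i,\qquad \beta^i_j=-\theta_{0,ij}/\theta_{0,ii},\qquad \Var(V_i)=1/\theta_{0,ii},
\end{equation}
with $V_i$ independent of $\{X_j:j\neq i\}$. We set $\beta^i_i=0$.

Let $\lambda=\sqrt{2\log p/n}$. Following \citet{ZRXB11}, the rows of $\Theta_0$ have essential sparsity at most $s_0$ if
\begin{equation}\label{eq:ess}
\sum_{j\ne i}\min\{\theta_{0,ij}^2,\lambda^2\theta_{0,ii}\}\le s_0\lambda^2\theta_{0,ii}\qquad(i=1,\dots,p).
\end{equation}
Since $\Theta_0^2\preceq\kappa\Theta_0$, this is no restriction when $s_0\lambda^2\ge\kappa$. We allow $s_0=\infty$.

\subsection{The estimation procedure}

Put $\gamma=p/n$ and $\delta=1/\log n$. Split the sample into parts of sizes $n_1=\lfloor\delta n\rfloor$ and $n_2=n-n_1$.

\medskip
\noindent{\bf Nodewise regressions.}
On the first part compute, with $\lambda_1=10\sqrt{\log p/n_1}$,
\[
\hat\beta^i\in\mathop{\rm argmin}_{\beta:\,\beta_i=0}\ \frac1{n_1}\sum_{l=1}^{n_1}\bigl(X_i^{(l)}-\beta^TX^{(l)}\bigr)^2+2\lambda_1\nrm{\beta}_1 .
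\]
Let $\hat\sigma_i^2$ be the mean squared residual, clipped to $[a,1]$. Let $u_i$ be the projection of $(e_i-\hat\beta^i)/\hat\sigma_i^2$ onto the Euclidean ball of radius $\kappa$. This is a pilot estimate of $\Theta_0e_i$, which need not be consistent.

\medskip
\noindent{\bf Refitting a spectral measure.}
Take $v=e_i\pm e_j$ and $u=u_i\pm u_j$, and put $r=v-\Sigma_0u$. Let $\mu$ be the positive measure on $[a,1]$ with $\int g\,d\mu=r^Tg(\Sigma_0)r$ for all $g$. For complex $w\notin[a,1]$,
\begin{equation}\label{eq:ident}
\int\frac{d\mu(x)}{x-w}=(v-wu)^T(\Sigma_0-w)^{-1}(v-wu)-2u^Tv+w\nrm{u}_2^2+u^T\Sigma_0u .
\end{equation}
At $w=0$ this gives $v^T\Theta_0v=2u^Tv-u^T\Sigma_0u+\int x^{-1}d\mu$. One-step debiasing ignores the last term, whereas we estimate it.

Let $\mathbf X$ be the $n_2\times p$ data matrix of the second part, and $\hat S=\mathbf X^T\mathbf X/n_2$. Define
\[
G(z)=(\hat S-z)^{-1},\qquad m(z)=\frac1{n_2}\tr\bigl(\mathbf X\mathbf X^T/n_2-z\bigr)^{-1},\qquad \hat w(z)=-1/m(z).
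\]
The matrix $-zm(z)G(z)$ estimates $(\Sigma_0-\hat w(z))^{-1}$. We therefore estimate \eqref{eq:ident} at $w=\hat w=\hat w(z)$ by
\[
\hat s(z)=-zm(z)\,(v-\hat wu)^TG(z)(v-\hat wu)-2u^Tv+\hat w\nrm{u}_2^2+u^T\hat Su .
\]
Set
\[
L=9\gamma\log^2n,\qquad \mathcal Z=\{z:|z|\le L,\ \im z\ge1/L\},\qquad \Delta=L^{18}/\sqrt n .
\]
Let $\hat\mu$ solve the linear program
\begin{equation}\label{eq:lp}
\min\Bigl\{\int\frac{d\mu'(x)}x:\ \mu'\ge0\text{ on }[a,1],\ \ \Bigl|\int\frac{d\mu'(x)}{x-\hat w(z)}-\hat s(z)\Bigr|\le\Delta\text{ for all }z\in\mathcal Z\Bigr\},
\end{equation}
with $\hat\mu=0$ if it is infeasible. Our estimator is
\begin{equation}\label{eq:est}
\hat\theta_{ij}=\frac{\hat Q(e_i+e_j)-\hat Q(e_i-e_j)}4,\qquad\text{where}\quad \hat Q(v)=2u^Tv-u^T\hat Su+\int\frac{d\hat\mu(x)}x .
\end{equation}

\noindent{\bf Thresholding.}
The estimated edge set is $\hat E_n(\tau)=\{(i,j):i\ne j,\ |\hat\theta_{ij}|>\tau\}$.

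\section{Theoretical results}

We fix $\kappa>1$ and $\gamma_0>1$ and work under the following assumptions.
\begin{enumerate}
\item[(B0)] The dimension satisfies $\gamma_0n\le p\le n^2$.
\item[(B1)] Condition \eqref{eq:ess} holds for some $s_0\in[1,\infty]$.
\item[(B2)] The eigenvalues of $\Sigma_0$ lie in $[1/\kappa,1]$.
\end{enumerate}
Let $\mathcal G(s_0)$ be the class of matrices $\Theta_0$ satisfying (B1) and (B2). There is no condition on degrees, and $\mathcal G(\infty)$ involves no sparsity of any kind.

To define the exponent, let $t_\pm=(\sqrt\gamma\pm1)^2$ be the edges of the Mar\v cenko--Pastur law, and let $t_*=\gamma/(\kappa-1)-1/\kappa>0$. Put
\begin{equation}\label{eq:omega}
\omega=\omega(\gamma,\kappa)=\int_{-t_*}^{0}\frac{dt}{\sqrt{P(t)}}\Bigg/\int_{-t_*}^{t_-}\frac{dt}{\sqrt{P(t)}},\qquad P(t)=(t+t_*)(t_--t)(t_+-t).
\end{equation}
Then $0<\omega<1$. The rate is
\begin{equation}\label{eq:psi}
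\psi=n^{-1/2}+\varepsilon^{1-\omega}n^{-\omega/2},\qquad\text{where}\quad\varepsilon=\min\{1,s_0\lambda^2\}.
\end{equation}
Without sparsity, $\varepsilon=1$ and $\psi\asymp n^{-\omega/2}$.

\begin{theorem}\label{thm:upper}
Assume (B0), (B1) and (B2). With probability at least $1-1/p^2$, the estimator \eqref{eq:est} satisfies
\[
\max_{i,j}|\hat\theta_{ij}-\theta_{0,ij}|\le\bar\psi:=C\Bigl\{\lambda+\min\{1,\varepsilon\log n\}^{1-\omega}\Bigl(\frac{\log^{46}n}{\sqrt n}\Bigr)^{\omega}\Bigr\}.
\]
In particular, $\bar\psi\le C\psi\log^{46}n$.
\end{theorem}

\begin{theorem}\label{thm:lower}
Assume (B0) and let $s_0\in[1,\infty]$. Every test $\Psi\in\{0,1\}$ satisfies
\[
\sup_{\Theta_0\in\mathcal G(s_0):\ \theta_{0,12}=0}\PP(\Psi=1)+\sup_{\Theta_0\in\mathcal G(s_0):\ \theta_{0,12}\ge c\psi}\PP(\Psi=0)\ge0.9 .
\]
Moreover, for $j=1,2$, every estimator $\hat\theta$ satisfies $\sup_{\mathcal G(s_0)}\PP(|\hat\theta-\theta_{0,1j}|\ge c\psi)\ge0.45$.
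\end{theorem}

The two theorems immediately determine which edges can be found.

\begin{corollary}
Assume (B0), (B1) and (B2). With probability at least $1-1/p^2$,
\[
\{(i,j)\in E_0:|\theta_{0,ij}|>2\bar\psi\}\subseteq\hat E_n(\bar\psi)\subseteq E_0 .
\]
Conversely, no estimator $\hat E$ satisfies $\{(i,j)\in E_0:|\theta_{0,ij}|\ge c\psi\}\subseteq\hat E\subseteq E_0$ with probability above $0.6$ throughout $\mathcal G(s_0)$.
\end{corollary}

The exponent has a geometric meaning. Let
\[
\mathcal D=\{w\in\mathbb C:|w-1|<\sqrt\gamma\}\setminus[a,1].
\]
Let $\omega(w)$ be the harmonic measure of the circle in $\mathcal D$. This is the probability that planar Brownian motion started at $w$ hits the circle before the slit $[a,1]$.

\begin{proposition}\label{prop:omega}
We have $\omega=\omega(0)$. With $g_0=\log\frac{\sqrt\kappa+1}{\sqrt\kappa-1}$ and $\varrho=\sqrt\gamma/(1-a)$,
\begin{equation}\label{eq:omegabd}
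\frac{g_0}{\log(7\varrho)}\le\omega\le\frac{g_0}{\log\varrho},\qquad\text{and hence}\qquad\gamma^\omega\le e^{2g_0}.
\end{equation}
\end{proposition}

\begin{remark}\label{rem:regimes}
Consider the class without sparsity. If $p/n\to\gamma\in(1,\infty)$, the minimax error is $n^{-\omega(\gamma,\kappa)/2+o(1)}$. If $p=n^{1+\alpha}$ with $\alpha\in(0,1]$ fixed, then $(\log n)^\omega\to1$ by \eqref{eq:omegabd}. For large $n$ the minimax error is then within constant factors of
\[
\Bigl(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\Bigr)^{1/\alpha},
\]
and these factors do not depend on $\alpha$.
\end{remark}

\begin{remark}
By \eqref{eq:regr} and $1\le\theta_{0,11}\le\kappa$, both theorems carry over to the coefficient $\beta^1_2$ and to $\Var(V_1)$. So $n^{-\omega/2}$ is, up to logarithms, the minimax rate for one coefficient and for the noise variance in a Gaussian regression in which only the joint covariance of the response and the covariates is restricted, by (B2).
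\end{remark}

\begin{remark}
Methods built on sparsity can miss edges of constant strength in this class. Let $y=(e_1+e_2)/\sqrt2$, $y'=(p-2)^{-1/2}\sum_{j\ge3}e_j$, and
\[
\Sigma_0=\tfrac{1+a}2I+\tfrac{1-a}2(yy'^T+y'y^T).
\]
Then (B2) holds and $\theta_{0,12}=(1-a)^2/\{4a(1+a)\}$. However, all sample correlations are $O_P(\lambda)$. With a penalty equal to a large multiple of $\lambda$, both Gelato and the GLasso return the empty graph.
\end{remark}

\subsection{Discussions and connections to previous work}

For sparse graphs, \citet{RSZZ15} estimate an entry of $\Theta_0$ at rate $n^{-1/2}+s\log p/n$, where $s$ bounds the degrees or the capped $\ell_1$ norms of the rows. They prove that this is optimal when $p\ge s^\nu$ for some $\nu>2$. Condition \eqref{eq:ess} is a capped $\ell_2$ condition and is weaker. Even so, for $p\asymp n$ our rate is $n^{-1/2}(1+s_0/\sqrt n)^{1-\omega}$ up to logarithms. This is polynomially smaller than $s_0/n$ once $s_0$ exceeds $\sqrt n$ by a power of $n$. It also shows that the level $\lambda$, which defines the strong edges in \citet{ZRXB11}, is the level at which edges can be found only while $s_0\lesssim\sqrt n$, up to logarithms. Our lower bound uses dense matrices and makes no claim about exactly sparse classes.

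For dense regressions, \citet{Di14} estimates the noise variance at rate $n^{-1/2}$ when $p\asymp n$ and the design covariance is known. \citet{BFZ22} treat one coefficient when the corresponding row of the design precision matrix is sparse. With an unknown, unstructured covariance, \citet{VG18} show that the proportion of explained variance cannot be estimated consistently when $p$ exceeds $n$ by a power of $n$.

For a well-conditioned design, \citet[Theorem 1]{KV18} bound the error for the noise variance by a multiple of $e^{-ck}+k^{O(k)}\gamma^{(k-1)/2}/\sqrt n$, where $k$ is a polynomial degree. For constant $\gamma$ this gives $\exp(-c\log n/\log\log n)$. Their Theorem 2 shows that, for a fixed error $\epsilon$, a sample size of the form $p^{1-\Theta(1/\log(1/\epsilon))}$ is needed. Their parameter class differs from ours in detail. For our class, Remark~\ref{rem:regimes} identifies the constant in that exponent as $g_0$ when $\epsilon\to0$. We are not aware of an earlier determination of the rate for $p\asymp n$.

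\subsection{An outline for Theorems~\ref{thm:upper} and~\ref{thm:lower}}

\noindent{\bf Regression.}
The Lasso makes the mass of $\mu$ at most $C\min\{1,\varepsilon\log n\}$; see Lemma~\ref{lem:lasso}.

\smallskip
\noindent{\bf Refitting.}
The data determine $\int(x-w)^{-1}d\mu$ to accuracy about $n^{-1/2}$ just outside the disc $|w-1|\le\sqrt\gamma$; see Lemma~\ref{lem:resolvent}. We need its value at $w=0$, which is inside the disc precisely when $p>n$. The continuation from the circle to $0$ raises the accuracy to the power $\omega$.

\smallskip
\noindent{\bf Lower bound.}
We perturb the identity in $O(\log n)$ random directions. Our prior cancels the determinant in the likelihood, so that these directions are independent Gaussian vectors given the data; see Lemma~\ref{lem:prior}. A weighted sum of them serves as a coordinate axis. Two choices of weights cannot be distinguished if they give this axis nearly the same conditional covariance. Duality and the same continuation inequality provide such weights, with edge strengths that differ by $c\psi$; see Lemma~\ref{lem:dual}.

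\section{Numerical values of the exponent}

The substitution $t+t_*=(t_-+t_*)\sin^2\varphi$ turns \eqref{eq:omega} into the ratio of an incomplete and a complete elliptic integral of the first kind. Their squared modulus is $(t_-+t_*)/(t_++t_*)$, and the amplitude is $\arcsin\sqrt{t_*/(t_-+t_*)}$. Some rounded values of $\omega$ follow.
\begin{center}
\begin{tabular}{l|ccc}
&$\kappa=2$&$\kappa=4$&$\kappa=10$\\\hline
$p=2n$&0.78&0.63&0.44\\
$p=10n$&0.55&0.40&0.26
\end{tabular}
\end{center}
For example, with $\kappa=4$ and ten times as many variables as observations, the boundary for finding an edge is about $n^{-0.20}$.

\section{Conclusions}

For a well-conditioned Gaussian distribution with $p\asymp n$, sparsity is not needed to find the important edges. It only changes how strong they must be, and \eqref{eq:psi} gives this strength from the sparse case to the fully dense one. Our bounds leave a logarithmic gap, which we have not tried to minimize. The tolerance in \eqref{eq:lp} was chosen for a short proof and is too conservative for practical use. Choosing it from the data, and adapting to an unknown spectral interval, are not treated here.

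\appendix

\section{Theoretical analysis and proofs}

We use Gaussian concentration for Lipschitz functions, the Gaussian Poincar\'e inequality, and the bound $\PP(|\chi^2_n/n-1|>t)\le2e^{-nt^2/8}$ for $t\le1$. We also use two published results.
\begin{enumerate}
\item[(F1)] \citep[Theorem II.13]{DS01} For an $n\times N$ standard Gaussian matrix with $n\le N$, all $n$ singular values are within $\sqrt n+t$ of $\sqrt N$, with probability at least $1-2e^{-t^2/2}$.
\item[(F2)] \citep[Theorem 1]{RWY10} Let $X$ have $n$ i.i.d.\ $\mathcal N_p(0,\Sigma)$ rows, with $\max_j\Sigma_{jj}\le1$. With probability at least $1-Ce^{-cn}$, for all $h\in\R^p$,
\[
\nrm{Xh}_2/\sqrt n\ge\tfrac14\nrm{\Sigma^{1/2}h}_2-9\sqrt{\log p/n}\,\nrm{h}_1 .
\]
\end{enumerate}

\subsection{Proof of Proposition~\ref{prop:omega}}

The map $w\mapsto1+\gamma+(w-1)+\gamma/(w-1)$ sends the disc $|w-1|<\sqrt\gamma$ conformally onto the complement of $[t_-,t_+]$ in the Riemann sphere. It fixes $0$ and sends $[a,1]$ to $[-\infty,-t_*]$. The Schwarz--Christoffel integral $\int_{-t_*}^zP(t)^{-1/2}dt$ maps the upper half-plane onto a rectangle. Its real part vanishes on $(-\infty,-t_*]$, is constant on $[t_-,t_+]$, and extends harmonically by even reflection across the rest of the real axis. After normalization it is the harmonic measure of $[t_-,t_+]$. Evaluating at $0$ gives \eqref{eq:omega}.

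Next let $y=2(1-w)/(1-a)-1$, and write $y=(W+1/W)/2$ with $|W|\ge1$. The function $\log|W|$ is harmonic in $\mathcal D$, vanishes on the slit, and equals $g_0$ at $w=0$. On the circle, $2\varrho-1\le|y|\le2\varrho+1$. Since $|y|\le|W|\le2|y|+1$, we have $\varrho\le|W|\le7\varrho$ there. The maximum principle gives \eqref{eq:omegabd}. \qed

\subsection{A continuation inequality}

Call a holomorphic function \emph{admissible} if it vanishes identically or never takes a value in $(-\infty,0]$. We obtain such functions from the following observation.
\begin{enumerate}
\item[(O)] Let $d(\cdot)$ take its values in a closed segment disjoint from $(-\infty,0]$, and let $\mu$ be a non-zero finite positive measure. Then $\int d(x)^{-1}\mu(dx)\notin(-\infty,0]$.
\end{enumerate}
Indeed, $1/d=\bar d/|d|^2$, so the integral is a positive multiple of the conjugate of a point of the segment.

The next lemma is the two-constants theorem, combined with the classical device of taking fractional powers, which allows $f$ to be unbounded.

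\begin{lemma}\label{lem:two}
Let $\Omega\ni0$ be a domain in the Riemann sphere whose boundary is the disjoint union of two compact sets $A$ and $B$, each a finite union of arcs. Let $\pi(w)$ be the harmonic measure of $A$, and let $\eta,M>0$. Suppose that $f$ is holomorphic in $\Omega$ with $\limsup_{w\to A}|f(w)|\le\eta$. Suppose also that $|f|\le|g_1|+|g_2|+|g_3|$, where the $g_l$ are admissible and $|g_l(0)|\le M$. Then
\[
|f(0)|\le13^3\,\eta^{\pi(0)}M^{1-\pi(0)} .
\]
\end{lemma}

\begin{proof}
With principal cube roots, $H=2\sum_l\operatorname{Re}g_l^{1/3}$ is harmonic. It satisfies $H\ge\sum_l|g_l|^{1/3}\ge|f|^{1/3}$ and $H(0)\le6M^{1/3}$. Put $t=(\eta/M)^{1/3}$. The function $U=|f|^{1/3}t^{1-\pi}-2tH$ is subharmonic, because its first term is the exponential of a subharmonic function. Near $B$ we have $t^{1-\pi}\le2t$, so $U\le0$. At $A$ we have $\limsup U\le\eta^{1/3}$. The maximum principle gives $|f(0)|^{1/3}t^{1-\pi(0)}\le\eta^{1/3}+12tM^{1/3}=13\eta^{1/3}$.
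\end{proof}

\section{Bounds for nodewise regressions}

The following is a standard Lasso argument. We include it to show that no bound on the degrees is needed.

\begin{lemma}\label{lem:lasso}
Under (B0)--(B2), with probability at least $1-p^{-3}$,
\[
\max_i\nrm{u_i-\Theta_0e_i}_2^2\le C\min\{1,\varepsilon\log n\}.
\]
\end{lemma}

\begin{proof}
Put $b=\sqrt{s_0}\lambda_1$, so that $b^2\le Cs_0\lambda^2\log n$. Both $u_i$ and $\Theta_0e_i$ have norm at most $\kappa$. We may therefore assume $b\le\sqrt a/32$ and prove the bound $Cb^2$.

Let $X$ be the first data matrix. In this proof, $\langle\cdot,\cdot\rangle$ and $\nrm{\cdot}$ denote the empirical inner product and norm, normalized by $n_1$. Fix $i$, and write $\beta=\beta^i$ and $\hat\beta=\hat\beta^i$. Let $J=\{j\ne i:\theta_{0,ij}^2>\lambda^2\theta_{0,ii}\}$. By \eqref{eq:ess}, $|J|\le s_0$ and $\nrm{\beta_{J^c}}_2^2\le s_0\lambda^2$.

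By Gaussian and $\chi^2$ tail bounds, with probability at least $1-p^{-3}$, (F2) holds and, for all $i$ and $j\ne i$,
\[
\nrm{X_j}^2\le2,\qquad|\langle V_i,X_j\rangle|\le\lambda_1/2,\qquad\nrm{X\beta_{J^c}}\le b,\qquad\bigl|\nrm{V_i}^2-\Var(V_i)\bigr|\le\lambda_1 .
\]
Let $h=\hat\beta-\beta_J$. Comparing the Lasso objective at $\hat\beta$ and at $\beta_J$ gives
\[
\nrm{X(\hat\beta-\beta)}^2+\lambda_1\nrm{h}_1\le b^2+4\lambda_1\nrm{h_J}_1\le b^2+4b\nrm{h}_2 .
\]
By (F2),
\[
\tfrac{\sqrt a}4\nrm{h}_2\le\nrm{Xh}+\lambda_1\nrm{h}_1\le b+\sqrt{b^2+4b\nrm{h}_2}+b^2+4b\nrm{h}_2 .
\]
Since $4b\le\sqrt a/8$, this yields $\nrm{h}_2\le Cb$. Hence $\nrm{\hat\beta-\beta}_2$, $\nrm{X(\hat\beta-\beta)}$ and $|\hat\sigma_i^2-\Var(V_i)|$ are all at most $Cb$. Finally, $\Theta_0e_i=(e_i-\beta)/\Var(V_i)$, and the projection does not increase the distance to this vector.
\end{proof}

\section{Bounds on refitting}

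Throughout this section we condition on the first part of the sample.

\subsection{Concentration of the resolvent}

Let $\sigma_1,\dots,\sigma_p$ be the eigenvalues of $\Sigma_0$, and put
\[
\phi(w)=w+\frac1{n_2}\sum_{l=1}^p\frac{w\sigma_l}{w-\sigma_l},\qquad\Lambda(w)=\frac1{n_2}\sum_{l=1}^p\frac{\sigma_l^2}{|w-\sigma_l|^2}.
\]
The next lemma is a crude form of the anisotropic Mar\v cenko--Pastur law; see \citet{KY17} for much finer versions. We prove it in order to have bounds that are uniform in $\gamma$.

\begin{lemma}\label{lem:resolvent}
With probability at least $1-p^{-3}$, the following hold for all $z\in\mathcal Z$ and all $v=e_i\pm e_j$:
\[
\im\hat w(z)\ge1/L,\qquad\Bigl|\hat s(z)-\int\frac{d\mu(x)}{x-\hat w(z)}\Bigr|\le\Delta,\qquad|\phi(\hat w(z))-z|\le\Delta,
\]
and $|u^T(\hat S-\Sigma_0)u|\le C\lambda$.
\end{lemma}

\begin{proof}
The last claim follows from the $\chi^2$ bound. By Jensen's inequality, $\im m\ge|m|^2\im z$, so $\im\hat w\ge\im z\ge1/L$. By (F1), $\nrm{\hat S}_2\le9p/n_2\le L$ with probability at least $1-2e^{-p/2}$. On this event, $|\hat w|\le1/\im m\le(2L)^2L\le L^4$.

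Define $\mathcal E(z)=I+zG(I+m\Sigma_0)$. Since $I+m\Sigma_0=m(\Sigma_0-\hat w)$,
\begin{equation}\label{eq:E}
\mathcal E(z)(\Sigma_0-\hat w)^{-1}=(\Sigma_0-\hat w)^{-1}+zmG .
\end{equation}
We first compute the mean of $\mathcal E$. For an observation $x$, the Jacobian of $x\mapsto Gx$ is $(1-x^TGx/n_2)G-Gxx^TG/n_2$. Gaussian integration by parts therefore gives
\[
\E[G\hat S]=\E\bigl[(1-\tr(G\hat S)/n_2)\,G-G\hat SG/n_2\bigr]\Sigma_0 .
\]
Here $G\hat S=I+zG$ and $1-\tr(G\hat S)/n_2=-zm$. Thus $\E\,\mathcal E(z)=-\E[G\hat SG]\Sigma_0/n_2$. For $t\ge0$ and $z\in\mathcal Z$ we have $|t-z|^{-1}\le L$ and $t/|t-z|^2\le2L^3$. In particular, $\nrm{\E\,\mathcal E(z)}_2\le2L^3/n_2$.

Next write $\mathbf X=Z\Sigma_0^{1/2}$ with $Z$ standard Gaussian. The same two inequalities give
\[
\nrm{dG}_2\le2\nrm{G}_2\nrm{\mathbf XG}_2\nrm{dZ}_F/n_2\le L^3\nrm{dZ}_F/\sqrt n .
\]
The resolvent of $\mathbf X\mathbf X^T/n_2$ obeys the same bound, and hence so does $m$. Fix unit vectors $y,y'$, a point $z\in\mathcal Z$, and a point $w$ with $\im w\ge1/L$ and $|w|\le L^4$. Then $y^T\mathcal E(z)(\Sigma_0-w)^{-1}y'$ is an $L^7/\sqrt n$-Lipschitz function of $Z$. It is within $L^8/\sqrt n$ of its mean with probability at least $1-4e^{-L^2/4}$.

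This function is also Lipschitz in $(z,w)$, with a deterministic constant that is polynomial in $L$. Since $\log^2n\le L\le n^2$, we may take a union bound over a net of $n^{O(1)}$ points $(z,w)$ and over $O(p^2)$ pairs of vectors. By \eqref{eq:E}, outside an event of probability $o(p^{-3})$,
\begin{equation}\label{eq:aniso}
\bigl|y^T\{(\Sigma_0-\hat w)^{-1}+zmG\}y'\bigr|\le\nrm{y}_2\nrm{y'}_2\,L^9/\sqrt n
\end{equation}
for all $z\in\mathcal Z$ and $y,y'\in\{e_1,\dots,e_p,u_1,\dots,u_p\}$.

By \eqref{eq:ident} and \eqref{eq:aniso}, the error of $\hat s(z)$ is at most $(2+2\kappa L^4)^2L^9/\sqrt n+C\lambda\le\Delta$. Finally, the identity $\tr G=n_2m-(p-n_2)/z$ gives
\[
z-\phi(\hat w)=\frac{\hat w^2}{n_2}\tr\{(\Sigma_0-\hat w)^{-1}+zmG\}.
\]
By \eqref{eq:aniso}, the modulus of the right side is at most $L^8(p/n_2)L^9/\sqrt n\le\Delta$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

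We work on the events of Lemmas~\ref{lem:lasso} and~\ref{lem:resolvent}, and fix $v=e_i\pm e_j$. The measure $\mu$ is feasible in \eqref{eq:lp}, and a minimizer exists by weak compactness. Hence
\begin{equation}\label{eq:mass}
\int\frac{d\hat\mu}x\le\int\frac{d\mu}x=r^T\Theta_0r\le M:=C\min\{1,\varepsilon\log n\}.
\end{equation}
Both measures have mass at most $M$. Put
\[
f(w)=\int\frac{1-w}{x-w}\,d(\hat\mu-\mu)(x),\qquad\eta=L^5\Delta=L^{23}/\sqrt n .
\]
By \eqref{eq:ident}, $|\hat Q(v)-v^T\Theta_0v|\le C\lambda+|f(0)|$. By \eqref{eq:omegabd}, $\eta^\omega\le C(\log^{46}n/\sqrt n)^\omega$. So it suffices to prove
\begin{equation}\label{eq:goal}
|f(0)|\le C\eta^\omega M^{1-\omega}.
\end{equation}
If $\eta\ge M$, this follows from \eqref{eq:mass}. From now on assume $\eta<M$. Then $\Delta<1/L$.

\medskip
\noindent{\bf Step 1: $f$ is small on most of a circle.}
Let
\[
\Gamma=\{1+(1+\delta)\sqrt\gamma\,e^{\mathrm i\vartheta}:|\sin\vartheta|\ge\delta\},
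\]
and take $w\in\Gamma$ with $\im w>0$. For $\sigma\in(0,1]$ we have $|w-\sigma|\ge(1+\delta)\sqrt\gamma-1+\sigma\ge(1+\delta)\sqrt\gamma\,\sigma$. It follows that $|\phi(w)|\le9\gamma$ and
\[
\Lambda(w)\le\frac{n}{n_2(1+\delta)^2}\le1-\delta/2 .
\]
We also have the identity
\begin{equation}\label{eq:phi}
\phi(w)-\phi(w')=(w-w')\Bigl\{1-\frac1{n_2}\sum_l\frac{\sigma_l^2}{(w-\sigma_l)(w'-\sigma_l)}\Bigr\}.
\end{equation}
With $w'=\bar w$, it shows that $\im\phi(w)=(1-\Lambda(w))\im w$ for every non-real $w$. For our $w$ this is at least $\delta^2/2$. Thus $z:=\phi(w)$ belongs to $\mathcal Z$.

Let $\hat w=\hat w(z)$. Since $|\phi(\hat w)-z|\le\Delta<1/L$, both $\hat w$ and $\phi(\hat w)$ lie in the upper half-plane. Hence $\Lambda(\hat w)<1$. Now \eqref{eq:phi} and the Cauchy--Schwarz inequality give
\[
\Delta\ge|w-\hat w|\bigl(1-\sqrt{\Lambda(w)\Lambda(\hat w)}\bigr)\ge|w-\hat w|\,\delta/4 .
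\]
So $|w-\hat w|\le L\Delta$, and $|(x-w)^{-1}-(x-\hat w)^{-1}|\le L^3\Delta$ for real $x$. Since $\mu$ and $\hat\mu$ are both feasible,
\[
|f(w)|\le|1-w|\,(2\Delta+2ML^3\Delta)\le\eta .
\]
By conjugation, this holds on all of $\Gamma$.

\medskip
\noindent{\bf Step 2: continuation to zero.}
Let $\Omega$ be the complement of $\Gamma\cup[a,1]$ in the Riemann sphere. For $w\in\Omega$, the segment $\{(x-w)/(1-w):x\in[a,1]\}$ misses $(-\infty,0]$. By (O) and \eqref{eq:mass}, $f$ is a difference of two admissible functions whose values at $0$ lie in $[0,M]$. Lemma~\ref{lem:two}, with $A=\Gamma$, gives
\[
|f(0)|\le CM(\eta/M)^{\pi(0)} .
\]

Brownian motion from $0$ reaches $|w-1|=\sqrt\gamma$ before the slit with probability $\omega$. From there, it reaches $|w-1|=1-a$ before $|w-1|=(1+\delta)\sqrt\gamma$ with probability at most $\log(1+\delta)/\log\varrho\le C\delta$. Moreover, the Poisson kernel of the larger disc at $0$ is bounded, because $\gamma\ge\gamma_0$. So the exit point from that disc misses $\Gamma$ with probability at most $C\delta$. We conclude that $\pi(0)\ge\omega-C\delta$. Since $n^{-1/2}\le\eta/M\le1$ and $\delta=1/\log n$, this proves \eqref{eq:goal}. \qed

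\section{Lower bounds}

In this section $N=p-1$, $\gamma_1=N/n$ and $a'=1-(1-\delta)(1-a)$. We use a slightly enlarged Mar\v cenko--Pastur interval $T$ and a kernel $k$:
\[
T=\{t:|t-1-\gamma_1|\le(2+n^{-1/4})\sqrt{\gamma_1}\},\qquad k(t,x)=\frac{\gamma_1x}{\gamma_1x+(1-x)(t-x)} .
\]
Let $\mathcal K$ consist of the constant function $1$ and the functions $k(t,\cdot)$ with $t\in T\cup\{0\}$.

\subsection{A least favorable signed measure}

\begin{lemma}\label{lem:dual}
Let $n^{-1/2}\le\varepsilon\le1$. There are $K\le C\log n$ points $x_j\in[a',1]$ and real weights $\nu_j$ such that
\[
\sum_j|\nu_j|\le\varepsilon,\qquad\sup_{g\in\mathcal K}\Bigl|\sum_j\nu_jg(x_j)\Bigr|\le\frac2{\sqrt p},\qquad\sum_j\nu_j\Bigl(\frac1{x_j}-1\Bigr)\ge c\,\varepsilon^{1-\omega}n^{-\omega/2}-n^{-1/2}.
\]
\end{lemma}

\begin{proof}
{\bf The kernel.} Put $\zeta=(1-w)/\sqrt{\gamma_1}$ and $2y=(1+\gamma_1-t)/\sqrt{\gamma_1}$. Then
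\begin{equation}\label{eq:kernel}
k(t,w)=\frac w{1-2y\zeta+\zeta^2},\qquad k(0,w)=\frac1{1-\zeta/\sqrt{\gamma_1}} .
\end{equation}
For $t\in T$ we can write $2y=\xi+\xi^{-1}$ with $|\xi|^{\pm1}\le1+2n^{-1/8}$, and then $1-2y\zeta+\zeta^2=(1-\xi\zeta)(1-\zeta/\xi)$. In the disc $|w-1|\le(1-\delta)\sqrt\gamma$ we have $|\xi^{\pm1}\zeta|<1$, so both factors have positive real part. Thus, for $w$ in this disc, the segment $\{1-2y\zeta+\zeta^2:t\in T\}$ misses $(-\infty,0]$. At $w=0$ its points are $t/\gamma_1\ge c$. Also $|k(0,w)|\le C$ in the disc.

\medskip
\noindent{\bf Duality.} Put $\tau=1/(\varepsilon\sqrt p)\in[1/n,1]$. On $C[a',1]$ define the seminorm
\[
\nrm{g}_*=\inf\Bigl\{\Bigl\lVert g-\sum_l\varphi_lk_l\Bigr\rVert_\infty+\tau\nrm{\varphi}_1\Bigr\},
\]
where the infimum is over finite real combinations of functions $k_l\in\mathcal K$. We bound $\nrm{1/x-1}_*$ from below.

Take any such combination, and let $\eta>0$ bound its uniform distance to $1/x-1$. The function
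\[
f(w)=1-w-w\sum_l\varphi_lk_l(w)
\]
is holomorphic in the disc above, with $f(0)=1$ and $|f|\le\eta$ on $[a',1]$. Split the terms with $t\in T$ according to the sign of $\varphi_l$, and use $|w|^2\le4\gamma$. By \eqref{eq:kernel} and (O), we get $|f|\le|g_1|+|g_2|+|g_3|$, where $g_1$ is a positive constant, $g_2$ and $g_3$ are admissible, and $|g_l(0)|\le C\gamma(1+\nrm{\varphi}_1)$.

The open disc with $[a',1]$ removed is the image of $\mathcal D$ under the dilation with center $1$ and ratio $1-\delta$. The harmonic measure of its circle at $0$ is therefore $\omega'=\omega(-\delta/(1-\delta))$. The function $\omega(\cdot)$ is bounded and harmonic on a disc of radius $c$ around $0$, so $\omega'\le\omega+C\delta$. Lemma~\ref{lem:two}, with $A=[a',1]$, gives $1\le C\eta^{1-\omega'}\{\gamma(1+\nrm{\varphi}_1)\}^{\omega'}$. Consequently,
\[
\eta+\tau(1+\nrm{\varphi}_1)\ge\eta^{1-\omega'}\{\tau(1+\nrm{\varphi}_1)\}^{\omega'}\ge c(\tau/\gamma)^{\omega'}\ge c(\varepsilon\sqrt n)^{-\omega}.
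\]
The last step uses $n^{-2}\le\tau/\gamma\le1$ and \eqref{eq:omegabd}. Thus $\nrm{1/x-1}_*\ge c(\varepsilon\sqrt n)^{-\omega}-\tau$.

By the Hahn--Banach theorem, some linear functional dominated by $\nrm{\cdot}_*$ takes the value $\nrm{1/x-1}_*$ at $1/x-1$. Since $\nrm{\cdot}_*\le\nrm{\cdot}_\infty$, it is a signed measure of total variation at most one. It is bounded by $\tau$ on $\mathcal K$. Let $\nu$ be $\varepsilon$ times this measure. Then $\nu$ has the three required properties, with $1/\sqrt p$ in place of $2/\sqrt p$. It remains to make its support finite.

\medskip
\noindent{\bf Discretization.} For $x\in[a',1]$ and $t\in T$ we have $|\xi^{\pm1}\zeta|\le1-a$. So $k(t,x)$ is a series in the functions $x\zeta^l$, $l\ge0$, whose $l$th term has modulus at most $(l+1)(1-a)^l$. Choose $K_0\le C\log n$ such that these bounds sum to at most $1/(2n)$ over $l\ge K_0$.

By Carath\'eodory's theorem, we can replace the positive and negative parts of $\nu$ by positive measures with $O(K_0)$ atoms, keeping the integrals of $1$, $1/x$, $k(0,x)$ and $x\zeta^l$ for $l<K_0$. This changes the integral of each $g\in\mathcal K$ by at most $1/n\le1/\sqrt p$.
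\end{proof}

\subsection{A prior with a Gaussian posterior}

Take $x_1,\dots,x_K$ from Lemma~\ref{lem:dual}, and set $x_0=1$. Define
\[
b_j=1/x_j-1,\qquad\alpha_j=N-n(1-x_j)\ge aN,\qquad\text{so that}\qquad k(t,x_j)=\frac N{\alpha_j+nb_jt}.
\]
For $t\ge0$, the function $k(t,x_j)$ is non-increasing with values in $(0,\kappa]$. For $F=(f_0,\dots,f_K)\in\R^{N\times(K+1)}$, let
\[
\Theta(F)=I+\sum_jb_jf_jf_j^T .
\]
Draw $F$ from the probability density proportional to
\begin{equation}\label{eq:prior}
\{\det\Theta(F)\}^{-n/2}\exp\Bigl(-\frac12\sum_j\alpha_j\nrm{f_j}_2^2\Bigr).
\end{equation}
Let $Y=Z\,\Theta(F)^{-1/2}$, where $Z$ is an independent $n\times N$ standard Gaussian matrix. Put $S=Y^TY/n$ and $R=F^TF-I$.

\begin{lemma}\label{lem:prior}
\begin{enumerate}
\item[(a)] Given $Y$, the vectors $f_j$ are independent, with $f_j\sim\mathcal N(0,N^{-1}k(S,x_j))$.
\item[(b)] Let $\mathcal X$ be the event that the spectrum of $S$ lies in $T\cup\{0\}$ and that $|N^{-1}\tr k(S,x_j)-1|\le n^{-1/2}$ for all $j$. Then $\PP(\mathcal X)=1-o(1)$.
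\item[(c)] On $\mathcal X$, we have $\E[(y^TRy')^2\mid Y]\le C\nrm{y}_2^2\nrm{y'}_2^2/n$ for all fixed $y,y'\in\R^{K+1}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The determinant in \eqref{eq:prior} cancels the one in the likelihood. The joint density of $(F,Y)$ is therefore proportional to
\[
\exp\Bigl(-\frac12\nrm{Y}_F^2-\frac12\sum_jf_j^T(\alpha_jI+nb_jS)f_j\Bigr).
\]

(b) Let $\Pi$ be the projection onto the orthogonal complement of $f_1,\dots,f_K$. Then $Z\Pi Z^T\preceq YY^T\preceq ZZ^T$. Apply (F1) with $t=\log n$, conditionally on $F$. With probability $1-o(1)$, the non-zero eigenvalues of $S$ are within $(2+C\log n/\sqrt n)\sqrt{\gamma_1}$ of $1+\gamma_1$, and so lie in $T$.

The matrix $ZZ^T-YY^T$ has rank at most $K$. By interlacing, replacing $S$ by $Z^TZ/n$ changes $N^{-1}\tr k(S,x_j)$ by at most $\kappa K/N$. Drop the index $j$. After the replacement, this quantity is
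\[
\chi=\tr H,\qquad H=(\alpha I+bZ^TZ)^{-1}.
\]
Its gradient in $Z$ has squared norm $4b^2\tr(H^4Z^TZ)\le4b\tr H^3\le C/N^2$. Hence $\Var\chi\le C/N^2$. Integration by parts in the rows of $Z$ gives
\[
\E\tr(HZ^TZ)=\E\bigl[n\chi-b\chi\tr(HZ^TZ)-b\tr(H^2Z^TZ)\bigr].
\]
Multiply by $b$, and use $b\tr(HZ^TZ)=N-\alpha\chi$ and $(N-\alpha)(1+b)=nb$. We obtain
\[
\E[(1-\chi)(N+\alpha b\chi)]=-b^2\,\E\tr(H^2Z^TZ).
\]
The right side has modulus at most $b\,\E\chi\le C$. The left side equals $(1-\E\chi)(N+\alpha b\,\E\chi)-\alpha b\Var\chi$. So $|\E\chi-1|\le C/N$. Chebyshev's inequality and a union bound over $j$ complete the proof of (b).

(c) Let $y$ be a unit vector. Given $Y$, the vector $Fy$ is Gaussian with covariance $N^{-1}\sum_jy_j^2k(S,x_j)\preceq(\kappa/N)I$. On $\mathcal X$, the variable $\nrm{Fy}_2^2$ thus has conditional mean within $n^{-1/2}$ of $1$ and conditional variance at most $2\kappa^2/N$. Now polarize.
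\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

We use two constants. First $c_1$ is chosen small, and then $C_1>1$ is chosen large. Until the final choice, the generic constants $c,C$ do not depend on them. Put $\psi_0=\varepsilon^{1-\omega}n^{-\omega/2}$.

Suppose that $\psi_0<C_1n^{-1/2}$. Compare $\Theta_0=I$ with $\Theta_0=I+0.1\,n^{-1/2}(e_1+e_2)(e_1+e_2)^T$. Both belong to $\mathcal G(s_0)$, and the Kullback--Leibler divergence between the two samples is at most $0.02$. Pinsker's inequality proves the theorem in this case. From now on assume $\psi_0\ge C_1n^{-1/2}$. This implies $\varepsilon\ge C_1n^{-1/2}$, so Lemma~\ref{lem:dual} applies.

\medskip
\noindent{\bf Step 1: two axes that cannot be distinguished.}
Let $\mu_j^{(1)}=c_1\max(\nu_j,0)$ and $\mu_j^{(0)}=c_1\max(-\nu_j,0)$. For $\ell=0,1$, put
\[
y_\ell=\Bigl(1,\sqrt{\mu_1^{(\ell)}},\dots,\sqrt{\mu_K^{(\ell)}}\Bigr)^T,\qquad v_\ell=Fy_\ell .
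\]
By Lemma~\ref{lem:prior}(a), given $Y$,
\[
v_\ell\sim\mathcal N(0,N^{-1}h_\ell(S)),\qquad h_\ell(t)=1+\sum_{j\ge1}\mu_j^{(\ell)}k(t,x_j)\ge1 .
\]
On $\mathcal X$, Lemma~\ref{lem:dual} gives $|h_1/h_0-1|\le2c_1/\sqrt p$ at all $N$ eigenvalues of $S$. The two conditional laws thus have Kullback--Leibler divergence at most $2c_1^2$. Hence the laws of $(Y,v_0)$ and $(Y,v_1)$ are within $c_1+o(1)$ in total variation.

\medskip
\noindent{\bf Step 2: the precision along these axes.}
Let $B=\operatorname{diag}(b_0,\dots,b_K)$, and recall that $b_0=0$. Put
\[
A_\ell=y_\ell^TBy_\ell\le\kappa c_1\varepsilon,\qquad D_\ell=\nrm{y_\ell}_2^2\in[1,2],\qquad\bar q_\ell=1+A_\ell/D_\ell .
\]
Lemma~\ref{lem:dual} gives $|D_1-D_0|\le2c_1n^{-1/2}$ and $A_1-A_0\ge c_1(c\psi_0-n^{-1/2})>0$. Therefore
\begin{equation}\label{eq:gap}
\bar q_1-\bar q_0\ge c_1(c\psi_0-Cn^{-1/2}).
\end{equation}
The actual precision along $v_\ell$ is
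\[
q_\ell=\frac{v_\ell^T\Theta(F)v_\ell}{\nrm{v_\ell}_2^2}=1+\frac{A_\ell+\xi_\ell}{D_\ell+\xi_\ell'},\qquad\xi_\ell=2(By_\ell)^TRy_\ell+y_\ell^TRBRy_\ell,\quad\xi'_\ell=y_\ell^TRy_\ell .
\]
Since $\nrm{By_\ell}_2^2\le Cc_1$, Lemma~\ref{lem:prior}(c) shows that, on $\mathcal X$,
\[
\E\bigl[\nrm{R}_F^2\mid Y\bigr]\le C\log^2n/n,\qquad\E\bigl[|\xi_\ell|+A_\ell|\xi_\ell'|\ \big|\ Y\bigr]\le C\sqrt{c_1/n}+C\log n/n .
\]
When $\nrm{R}_F\le\delta^2$, we have $|q_\ell-\bar q_\ell|\le2(|\xi_\ell|+A_\ell|\xi'_\ell|)$. By Markov's inequality, with probability at least $1-Cc_1^{1/4}-o(1)$,
\begin{equation}\label{eq:good}
\nrm{R}_F\le\delta^2\qquad\text{and}\qquad|q_\ell-\bar q_\ell|\le c_1^{1/4}n^{-1/2}\quad(\ell=0,1).
\end{equation}
On this event, $I\preceq\Theta(F)\preceq(1+\delta^2)I/a'\preceq\kappa I$.

\medskip
\noindent{\bf Step 3: turning the axis into an edge.}
Under hypothesis $\ell$, use fresh randomness to draw $O$ uniformly among the orthogonal matrices with $Ov_\ell=\nrm{v_\ell}_2e_1$. Given $(F,O)$, the rows of $YO^T$ are i.i.d.\ Gaussian with precision matrix $\Theta'=O\Theta(F)O^T$, and $\Theta'_{11}=q_\ell$. Call these variables $W_1,\dots,W_N$.

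Add a conditionally independent Gaussian variable $W_0$ with precision $d$, where $d=q_0$ under hypothesis $0$ and $d=\bar q_0$ under hypothesis $1$. The observed variables are
\[
X_1=\frac{W_1+W_0}{\sqrt2},\qquad X_2=\frac{W_1-W_0}{\sqrt2},\qquad X_{i+1}=W_i\quad(2\le i\le N).
\]
Their precision matrix $\Theta_0$ is a function of $(F,O)$, with $\theta_{0,12}=(q_\ell-d)/2$ and $\theta_{0,11}=(q_\ell+d)/2$. On the event \eqref{eq:good} we have:
\begin{itemize}
\item under hypothesis $0$, $\theta_{0,12}=0$ and $\theta_{0,11}\le\bar q_0+n^{-1/2}$;
\item under hypothesis $1$, $\theta_{0,12}=\theta_{0,11}-\bar q_0\ge(\bar q_1-\bar q_0-n^{-1/2})/2$.
\end{itemize}
By \eqref{eq:gap}, for large $C_1$ both entries are separated by at least $c\,c_1\psi$ between the hypotheses.

Suppose for a moment that we use $d=\bar q_0$ under hypothesis $0$ as well. Then the data are obtained from $(Y,v_\ell)$ by the same Markov kernel for $\ell=0,1$, so Step 1 applies. On \eqref{eq:good}, changing $d$ back to $q_0$ moves the conditional law of the $n$ copies of $W_0$ by at most $c_1^{1/4}$ in total variation, by Pinsker's inequality. So the two marginal laws of the data are within $Cc_1^{1/4}+o(1)$ in total variation.

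\medskip
\noindent{\bf Step 4: membership in $\mathcal G(s_0)$.}
On \eqref{eq:good}, condition (B2) holds for small $c_1$. Since $\varepsilon\le s_0\lambda^2\theta_{0,ii}$, condition (B1) follows if $\nrm{(\Theta_0-I)e_i}_2^2\le\varepsilon$ for all $i$.

For $i=1,2$ we use $(\Theta_0-I)^2\preceq\kappa(\Theta_0-I)$. This gives the bound $\kappa(\kappa c_1\varepsilon+n^{-1/2})$, which is at most $\varepsilon$ for small $c_1$ and large $C_1$.

For $i\ge3$, the vector $O^Te_{i-1}$ is, given $F$, uniform on the unit sphere of $v_\ell^\perp$. The matrix $\Theta(F)-I$ has rank at most $K$ and norm at most $\kappa$. Write the uniform vector as a normalized Gaussian vector and take a union bound. With probability $1-o(1)$, for all $i\ge3$,
\[
\nrm{(\Theta_0-I)e_i}_2^2\le C(K+\log p)/N\le\varepsilon .
\]

Thus each prior gives probability at least $1-Cc_1^{1/4}-o(1)$ to matrices in $\mathcal G(s_0)$ with the properties listed in Step 3. For any test between these two sets of matrices, the sum of the two worst-case error probabilities is at least $1-Cc_1^{1/4}-o(1)$. We choose $c_1$ so that this is at least $0.9$, and then fix $C_1$. The bounds for estimators follow by thresholding the estimator at the midpoint of the gap. \qed

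\begin{thebibliography}{99}

\bibitem[Bradic et al.(2022)]{BFZ22}
J.~Bradic, J.~Fan and Y.~Zhu. Testability of high-dimensional linear models with nonsparse structures. \emph{Annals of Statistics}, 50, 2022.

\bibitem[Davidson and Szarek(2001)]{DS01}
K.~Davidson and S.~Szarek. Local operator theory, random matrices and Banach spaces. In \emph{Handbook of the Geometry of Banach Spaces}, Vol.~I, 2001.

\bibitem[Dicker(2014)]{Di14}
L.~Dicker. Variance estimation in high-dimensional linear models. \emph{Biometrika}, 101, 2014.

\bibitem[El Karoui(2008)]{EK08}
N.~El Karoui. Spectrum estimation for large dimensional covariance matrices using random matrix theory. \emph{Annals of Statistics}, 36, 2008.

\bibitem[Friedman et al.(2008)]{FHT08}
J.~Friedman, T.~Hastie and R.~Tibshirani. Sparse inverse covariance estimation with the graphical lasso. \emph{Biostatistics}, 9, 2008.

\bibitem[Knowles and Yin(2017)]{KY17}
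A.~Knowles and J.~Yin. Anisotropic local laws for random matrices. \emph{Probability Theory and Related Fields}, 169, 2017.

\bibitem[Kong and Valiant(2018)]{KV18}
W.~Kong and G.~Valiant. Estimating learnability in the sublinear data regime. In \emph{Advances in Neural Information Processing Systems}, 2018. Theorem numbers refer to arXiv:1805.01626.

\bibitem[Meinshausen and B\"uhlmann(2006)]{MB06}
N.~Meinshausen and P.~B\"uhlmann. High-dimensional graphs and variable selection with the Lasso. \emph{Annals of Statistics}, 34, 2006.

\bibitem[Mestre(2008)]{Me08}
X.~Mestre. Improved estimation of eigenvalues and eigenvectors of covariance matrices using their sample estimates. \emph{IEEE Transactions on Information Theory}, 54, 2008.

\bibitem[Polyanskiy et al.(2017)]{PSW17}
Y.~Polyanskiy, A.~T.~Suresh and Y.~Wu. Sample complexity of population recovery. In \emph{Conference on Learning Theory}, 2017.

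\bibitem[Raskutti et al.(2010)]{RWY10}
G.~Raskutti, M.~Wainwright and B.~Yu. Restricted eigenvalue properties for correlated Gaussian designs. \emph{Journal of Machine Learning Research}, 11, 2010.

\bibitem[Ren et al.(2015)]{RSZZ15}
Z.~Ren, T.~Sun, C.-H.~Zhang and H.~Zhou. Asymptotic normality and optimalities in estimation of large Gaussian graphical models. \emph{Annals of Statistics}, 43, 2015.

\bibitem[Trefethen(2020)]{Tr20}
L.~N.~Trefethen. Quantifying the ill-conditioning of analytic continuation. \emph{BIT Numerical Mathematics}, 60, 2020.

\bibitem[Verzelen and Gassiat(2018)]{VG18}
N.~Verzelen and E.~Gassiat. Adaptive estimation of high-dimensional signal-to-noise ratios. \emph{Bernoulli}, 24, 2018.

\bibitem[Yuan and Lin(2007)]{YL07}
M.~Yuan and Y.~Lin. Model selection and estimation in the Gaussian graphical model. \emph{Biometrika}, 94, 2007.

\bibitem[Zhou et al.(2011)]{ZRXB11}
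S.~Zhou, P.~R\"utimann, M.~Xu and P.~B\"uhlmann. High-dimensional covariance estimation based on Gaussian graphical models. \emph{Journal of Machine Learning Research}, 12, 2011. arXiv:1009.0530.

\end{thebibliography}
\end{document}
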